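# The Asymptotic Capacity of Single-Server Individually-Private Information Retrieval with Independent Non-Uniform Demands and Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-server Individually-Private Information Retrieval with side information (IPIR) when messages differ in popularity, in length, and in how likely the user is to know them. The user must obtain the messages it wants without changing the server's belief about whether any one message is wanted. For uniformly random disjoint sets of $D$ wanted and $M$ known messages out of $K$, Heidarzadeh and Sprintson showed that linear schemes have rate at most $(D+M)/K$. We show what replaces this bound beyond their prior.

An explicit sum $\Phi$, with one term per message, lower bounds the download of every scheme under every prior. For priors that are independent across messages, over fields of size at least $K$, we construct an exactly private linear scheme with download $(1+\epsilon)\Phi+O(\epsilon^{-4}\Psi)$, where $\Psi$ is a second explicit quantity. Hence $\Phi$ is asymptotically optimal for these priors whenever $\Psi=o(\Phi)$. We also prove asymptotic optimality for fixed $D$ and $M$ proportional to $K$, with finitely many message types. As applications, for many independent demands and a cache filled independently of them, we show that privacy becomes asymptotically free at caching probability $1/2$, and we give conditions under which the best cache follows a square-root law.

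## I. Introduction

In the IPIR problem, a server stores $K$ messages, and a user who already knows some of them wants to retrieve several. The server must learn nothing about whether any given message is wanted, although it may learn about correlations among the wanted messages. The cost of a scheme is the amount downloaded.

Single-server retrieval with side information was introduced by Kadhe et al. [1] for one wanted message. It was extended to several wanted messages under *joint privacy*, which hides the whole wanted set, in [2], [3]. The weaker requirement of *individual privacy* was proposed in [4] and studied further in [5].

The closest work to ours is that of Heidarzadeh and Sprintson [6]. They take the $D$ wanted and $M$ known messages to be disjoint and uniformly random. They prove that scalar-linear schemes have rate at most $(D+M)/K$, and their Group-and-Code scheme attains this rate when $(D+M)/\gcd(D,M)$ divides $K$.

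Individual privacy is a condition on posterior probabilities, so its cost depends on the prior. Little is known about this dependence. For one wanted message, Gomez-Leos and Heidarzadeh [7] showed that unequal popularity does not raise the single-server capacity in their model. Unequal popularities and lengths were studied for several servers, without side information, in [8]. For one wanted message and $N$ servers, Wei, Banawan and Ulukus [9] showed that privacy is free when a fraction $1/(N+1)$ of every message is secretly cached.

In this work, we prove a converse for all priors and all schemes, and an achievability bound for all priors that are independent across messages. The bounds meet asymptotically under a condition which, for uniform parameters, says that the expected number of wanted messages grows. They show that the bound of [6] can be improved in two ways. Unequal popularity can reduce the download by a polynomial factor. Allowing a wanted message to be already known changes the formula even when all messages are alike.

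Our converse replaces the linear-algebraic argument of [6] by sampling from the server's posterior. Our scheme uses random groups and maximum distance separable (MDS) codes, as in [6]. Its main new ingredient is a way to announce a nearly tight upper bound on a sum of independent bits while revealing nothing about any one bit.

## II. Problem Setup

Bold symbols denote the random messages, index sets, query and answer. We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. Logarithms are binary.

The server stores messages $X_i\in\mathbb F_q^{n_i}$, $i\in[K]$. Message $i$ has $B_i=n_i\log q$ bits, and $B_{\max}=\max_iB_i$. The user knows the *side information* $X_S$ and wants the *demand* $X_W$, where $W,S\subseteq[K]$. We assume the following.

1. The messages are independent and uniformly distributed.
2. The pair $(\mathbf W,\mathbf S)$ is independent of the messages. The server knows its distribution, called the *prior*, but not its realization.
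3. The two sets may have random sizes and may intersect.

The *status* of message $i$ is the pair of indicators of $i\in\mathbf W$ and $i\in\mathbf S$. In a *product prior*, the $K$ statuses are independent. Put
$$p_i=\mathbb P(i\in\mathbf W),\quad a_i=\mathbb P(i\in\mathbf W\setminus\mathbf S),\quad b_i=\mathbb P(i\in\mathbf S\setminus\mathbf W),$$
and $u_i=p_i+b_i=\mathbb P(i\in\mathbf W\cup\mathbf S)$. We assume $0<p_i<1$.

The user sends a discrete query $\mathbf Q$, a randomized function of $(\mathbf W,\mathbf S)$ generated independently of the messages. The answer $\mathbf A$ is a function of the query and the messages. A protocol must satisfy two conditions.

- *Recoverability:* $\mathbf X_{\mathbf W}$ is determined by $\mathbf A,\mathbf Q,\mathbf W,\mathbf S$ and $\mathbf X_{\mathbf S}$.
- *Individual privacy:* $\mathbb P(i\in\mathbf W\mid\mathbf Q=Q)=p_i$ for every $i$ and every possible query $Q$.

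The protected event is that a message is wanted, whether or not it is already known.

The *download* of a protocol is $H(\mathbf A\mid\mathbf Q)$, and $L^*$ is its infimum over all protocols, linear or not. The *capacity* is $\sum_ia_iB_i/L^*$. Our lower bounds also apply to $H(\mathbf A)$, and our upper bounds hold for the expected answer length.

## III. Main Results

Define
$$\omega_i=\max\Big\{a_i,\ \frac{a_i^2}{p_i(a_i+b_i)}\Big\},\qquad \Phi=\sum_{i=1}^KB_i\,\omega_i,$$
with $\omega_i=0$ if $a_i=0$. When $\mathbf W$ and $\mathbf S$ are always disjoint, $\omega_i=p_i/(p_i+b_i)$.

Call a set of indices *sparse* if it can be ordered as $i_1,i_2,\dots$ so that $u_{i_k}\le1/k$ for all $k$. Let $\Psi$ be the largest value of $\sum_{i\in V}B_i$ over sparse sets $V$. Singletons are sparse, so $\Psi\ge B_{\max}$.

For the prior of [6], with messages of $B$ bits, $\Phi=DKB/(D+M)$ and $\Psi=\lfloor K/(D+M)\rfloor B$. In that case $\Psi=o(\Phi)$ means $D\to\infty$.

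**Theorem 1.** *For every prior, $L^*\ge\Phi$. If $\mathbb P(j\in\mathbf S\mid i\in\mathbf W)\le u_j$ for all $i,j$, including $i=j$, then also $L^*\ge\Psi/64-B_{\max}$.*

To prove the first bound, we fix the query and draw pairs $(W,S)$ repeatedly from the posterior. Every message that first appears as a missing demand can be decoded from the answer and the messages not of this kind.

**Theorem 2.** *For every product prior, every $q\ge K$ and every integer $m\ge1$, there is a linear IPIR protocol with download at most*
$$(1+1/m)^3\,\Phi+192\,m^4\,\Psi .$$
*If $\mathbf W$ and $\mathbf S$ are always disjoint, the protocol also satisfies $\mathbb P(i\in\mathbf S\mid\mathbf Q)=\mathbb P(i\in\mathbf S)$ for every $i$.*

The protocol, called *List-Group-and-Code*, first discloses a list that contains all missing demands and is independent of $\mathbf W$. It then groups the listed messages and requests MDS-coded combinations of each group. The number of combinations must cover the random number of demands in a group without biasing any posterior probability. Lemma 1 in Section V achieves this.

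The two theorems immediately give the following.

**Corollary 1.** *Consider product priors with $q\ge K$.*

*(i) Along any sequence of instances with $\Psi=o(\Phi)$, we have $L^*=(1+o(1))\Phi$.*

*(ii) If, for each $i$, the events $i\in\mathbf W$ and $i\in\mathbf S$ are disjoint or independent, then $L^*+B_{\max}$ is within a universal constant factor of $\Phi+\Psi$.*

The next result restores the fixed sizes used in [6].

**Theorem 3.** *Fix finitely many status distributions, called types, each with $a>0$, $b>0$ and $p+b<1$. Consider product priors on $K\to\infty$ messages of equal length, with $q\ge K$, in which every message has one of these types and every type occurs $\Omega(K)$ times. Condition the prior on $|\mathbf W|=D$ and $|\mathbf S|=M$, where $D$ and $M$ are nearest integers to the expected sizes. For the conditioned prior, $L^*=(1+o(1))\Phi$.*

With one type, this covers the prior of [6] for $D,M$ proportional to $K$. It also covers independent uniformly random sets of sizes $D$ and $M$.

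Finally, let the user design the side information. A *caching policy of size $M$* is a distribution on sets of message symbols whose expected total length is at most that of $M$ messages. The cached set is drawn independently of the demand and the message values. It may contain parts of messages and may have arbitrary correlations. The server knows only the policy.

**Theorem 4.** *Let all messages have $B$ bits, let $q\ge K$, and let the events $i\in\mathbf W$ be independent. Put $D=\sum_ip_i$ and $Z=\sum_i\sqrt{p_i}$. Consider a sequence of instances in which $M\ge1$, $D=o(M)$, and the $\lceil M\rceil$ largest terms of $Z$ sum to $o(Z)$. Then the infimum of the download over caching policies of size $M$ and IPIR protocols is*
$$\Theta\big(B(Z^2+K)/M\big).$$
*If also $Z^2/K\to\infty$, it is $(1+o(1))BZ^2/M$.*

The last value is approached by caching whole messages independently, with probabilities proportional to $\sqrt{p_i}$, apart from a small uniform floor and a cap at one. A square-root allocation also arises in peer-to-peer replication [10].

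**Remark 1.** Take $p_i=\frac12\min\{1,(\sqrt K/i)^{3/2}\}$ and $M=\lceil K^{3/4}\rceil$. Then $D=\Theta(K^{1/2})$, $Z=\Theta(K^{5/8})$, and the $M$ largest terms of $Z$ sum to $\Theta(K^{9/16})$. By Theorem 4, the optimal download is $\Theta(K^{1/2})$ messages, whereas $DK/(D+M)=\Theta(K^{3/4})$. Always caching the $M$ most popular messages forces a download of $K-M$ messages, by Theorem 1.

**Remark 2.** Suppose that a message is wanted with probability $p$ and, independently, known with probability $c$. Its coefficient in $\Phi$ is
$$\omega(p,c)=\begin{cases}\dfrac{p(1-c)^2}{p+c-2pc},&c\le 1/2,\\[2mm] p(1-c),&c\ge1/2.\end{cases}\tag{1}$$
Retrieval without privacy costs $p(1-c)$. Under the hypotheses of Corollary 1(i) or Theorem 3, with common fixed $p$ and $c$, privacy is therefore asymptotically free exactly when $c\ge1/2$. This agrees with the threshold of [9] at $N=1$.

Applying the formula of [6] to the disjoint sets $\mathbf W\setminus\mathbf S$ and $\mathbf S$ would give $p(1-c)/(p+c-pc)$. At $c=1/2$, this exceeds (1) by the factor $2/(1+p)$.

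**Remark 3.** Theorem 2 does not extend to all priors, even those with concentrated sizes. Let $K>D+M$. With probability $1-\delta$, use the prior of [6]. With probability $\delta>0$, take a uniform $M$-set $\mathbf S$ and $\mathbf W=[K]\setminus\mathbf S$. Privacy fixes $\mathbb E[|\mathbf W|\mid\mathbf Q]$, so the second case remains possible under every query. Hence $L^*\ge(K-M)B$, however small $\delta$ is.

For product priors with $\Psi$ comparable to or larger than $\Phi$, we do not determine the leading constant of $L^*$.

## IV. Proof of Theorem 1

### A. The bound $\Phi$

Fix a query $Q$, and let $a_i(Q)$ and $b_i(Q)$ be the posterior versions of $a_i$ and $b_i$. By privacy, $a_i(Q)\le p_i$, and the posterior probability of $i\in\mathbf W\cup\mathbf S$ is $p_i+b_i(Q)$. We claim that
$$H(\mathbf A\mid\mathbf Q=Q)\ge\sum_iB_i\,\frac{a_i(Q)}{p_i+b_i(Q)}.\tag{2}$$
For linear protocols in the uniform model, (2) is the intermediate bound of [6, Sec. IV]. Our proof combines successive decoding, as in [1], [11], with the random-order idea of the Caro–Wei bound [12].

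Draw $(W_1,S_1),(W_2,S_2),\dots$ independently from the posterior. Almost surely, each $i$ has a first time $t(i)$ at which it belongs to $W_t\cup S_t$. Let
$$F=\{i: i\in W_{t(i)}\setminus S_{t(i)}\}.$$

The answer and the messages outside $F$ determine all messages. Indeed, suppose that every message with $t(i)<t$ is known. Each index in $S_t$ either appeared earlier or lies outside $F$. So $X_{S_t}$ is known, and recoverability gives $X_{W_t}$. This completes the induction.

It follows that $H(\mathbf A\mid\mathbf Q=Q)\ge\sum_{i\in F}B_i$. Since $\mathbb P(i\in F)=a_i(Q)/(p_i+b_i(Q))$, taking expectations proves (2).

Now average over the query. Since $p_i+b_i(\mathbf Q)\le1$, the $i$th fraction in (2) has mean at least $a_i$. By the Cauchy–Schwarz inequality and $a_i(\mathbf Q)\le p_i$,
$$a_i^2\le\mathbb E\Big[\frac{a_i(\mathbf Q)}{p_i+b_i(\mathbf Q)}\Big]\,\mathbb E\big[a_i(\mathbf Q)(p_i+b_i(\mathbf Q))\big]\le\mathbb E\Big[\frac{a_i(\mathbf Q)}{p_i+b_i(\mathbf Q)}\Big]\,p_i(a_i+b_i).$$
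The mean is therefore at least $\omega_i$, and $L^*\ge\Phi$.

### B. The bound $\Psi$

Let $V\subseteq[K]$ be ordered by nonincreasing length. For $i\in V$, let $V_i$ consist of $i$ and the elements after it. Given $\mathbf Q=Q$, the chain rule yields
$$H(\mathbf A)\ge I(\mathbf X_V;\mathbf A\mid\mathbf X_{[K]\setminus V})=\sum_{i\in V}\big(B_i-H(\mathbf X_i\mid\mathbf A,\mathbf X_{[K]\setminus V_i})\big).$$

If $(W,S)$ is possible given $Q$ and $i\in W$, then $\mathbf A$ and $\mathbf X_S$ determine $\mathbf X_i$. The last conditional entropy is then at most $\sum_{j\in S\cap V_i}B_j$. Average this bound over $(\mathbf W,\mathbf S)$ given $Q$ and $i\in\mathbf W$, and then over $Q$. By privacy, conditioning on $i\in\mathbf W$ does not change the law of $\mathbf Q$. Hence
$$L^*\ge\sum_{i\in V}\Big(B_i-\sum_{j\in V_i}B_j\,\mathbb P(j\in\mathbf S\mid i\in\mathbf W)\Big).\tag{3}$$

For $e\ge0$, call $\{i:2^e\le n_i<2^{e+1}\}$ *band $e$*. Take a sparse set attaining $\Psi$, in an order that witnesses its sparsity. Suppose it has $v_e$ elements in band $e$. Form $V$ from the last $\lfloor v_e/16\rfloor$ of these elements in each band.

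An element selected from band $e$ has position greater than $15v_e/16$. The values $u_j$ selected from one band therefore sum to at most $1/15$. For $i\in V$ in band $e$,
$$\sum_{j\in V_i}B_ju_j\le\frac{\log q}{15}\sum_{e'\le e}2^{e'+1}\le\frac4{15}B_i.$$
Also,
$$\sum_{i\in V}B_i\ge\sum_{e:v_e>0}\Big(\frac{v_e}{16}-1\Big)2^e\log q\ge\frac\Psi{32}-2B_{\max}.$$
By (3) and the hypothesis, $L^*\ge\frac12\sum_{i\in V}B_i\ge\Psi/64-B_{\max}$. ∎

## V. Proof of Theorem 2

### A. A private upper bound on a count

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ be independent bits with means $\theta_1,\dots,\theta_k$. Put $Y=\sum_i\xi_i$ and $\mu=\sum_i\theta_i>0$. There is an integer-valued randomized function $R$ of these bits such that $R\ge Y$, $R$ is independent of each single $\xi_i$, and*
$$\mathbb ER\le\mu+4\sqrt\mu+2.$$

The proof uses a resampling operator of the kind found in the generator approach to Stein's method [13]. The identity it yields is related to Sampford's sampling design [14].

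*Proof.* Call a function $f$ of the bits *balanced* if $\mathbb E[(\xi_i-\theta_i)f]=0$ for every $i$. Balanced functions form a linear space containing the constants.

Let $\mathbb E_j$ denote averaging over $\xi_j$ alone. For any function $\varphi$, the function
$$\sum_j(\varphi-\mathbb E_j\varphi)-\varphi$$
is balanced. This is because $\mathbb E[(\xi_i-\theta_i)(\varphi-\mathbb E_j\varphi)]$ equals $\mathbb E[(\xi_i-\theta_i)\varphi]$ for $j=i$ and vanishes for $j\ne i$.

Take $\varphi=(Y-s)_+$ for an integer $s$. If $Y>s$, then $\varphi-\mathbb E_j\varphi=\xi_j-\theta_j$. If $Y=s$, then $\varphi=0$ and $\mathbb E_j\varphi=\theta_j(1-\xi_j)$. If $Y<s$, both vanish. Thus
$$f_s=(s-\mu)\mathbf 1\{Y>s\}-\mathbf 1\{Y=s\}\sum_j\theta_j(1-\xi_j)$$
is balanced.

Let $s_0=\lceil\mu\rceil$. Put $h_r=1$ for $r<s_0$. For $r\ge s_0$, put
$$F_r=\mu+\sum_{s=s_0}^rf_s,\qquad z_r=\mu+\sum_{s=s_0}^r(s-\mu),\qquad h_r=F_r/z_r.$$

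At most one $f_s$ in this sum is negative, and it is at least $-\mu$. Also $f_s\le s-\mu$, with equality if $Y>s$. Hence $0\le h_r\le1$, and $h_r=1$ when $Y>r$. When $r\ge\max\{Y,s_0\}$, we have $F_{r+1}=F_r$, while $z_r$ increases to infinity. So $h_r$ is nonincreasing in $r$ and tends to zero.

Draw $R$ according to $\mathbb P(R>r\mid\xi_1,\dots,\xi_k)=h_r$. Then $R\ge Y$. Every $h_r$ is balanced, so $R$ is independent of each $\xi_i$.

For the mean, observe that
$$\mathbb EF_r\le\mu+\mathbb E\sum_{s_0\le s<Y}(s-\mu)\le\mu+\tfrac12\mathbb E(Y-\mu)^2\le\tfrac32\mu,$$
and $z_{s_0+t}\ge\mu+t^2/2$. Consequently,
$$\mathbb ER=s_0+\sum_{r\ge s_0}\mathbb Eh_r\le\mu+2+\sum_{t\ge1}\frac{3\mu}{2\mu+t^2}\le\mu+2+\frac{3\pi}{2\sqrt2}\sqrt\mu .$$
The last coefficient is less than $4$. ∎

### B. The List-Group-and-Code protocol

Put $\rho_i=a_i/p_i$ and $\kappa_i=b_i/(1-p_i)$. For $\rho_i>0$, define
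$$\gamma_i=p_i+\min\{b_i/\rho_i,\ 1-p_i\}.$$
Then $u_i\le\gamma_i\le1$, and substitution gives
$$\rho_ip_i/\gamma_i=\omega_i.\tag{4}$$
Every random choice below uses fresh randomness. A ratio with zero denominator occurs only on an event of probability zero.

**Step 1 (List).** The user forms a list $T$ by treating each index separately.

- An index in $W$ is listed if and only if it is not in $S$.
- An index $i\in S\setminus W$ is listed with probability $\min\{1,\rho_i/\kappa_i\}$.
- An index $i\notin W\cup S$ is listed with probability $(\rho_i-\kappa_i)_+/(1-\kappa_i)$.

Index $i$ is listed with probability $\rho_i$ both given $i\in\mathbf W$ and given $i\notin\mathbf W$. Hence $T$ is independent of $\mathbf W$. Given $T$, the statuses remain independent. A listed index lies in $\mathbf W\setminus\mathbf S$ with probability $p_i$, in $\mathbf S\setminus\mathbf W$ with probability $\gamma_i-p_i$, and otherwise in neither set.

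**Step 2 (Group).** The *scale* of $i\in T$ is the integer $j\ge0$ with $2^{-j}\le\gamma_i<2^{1-j}$. Set $G=m2^j$, $g=\lfloor\gamma_iG\rfloor$ and $\hat\gamma_i=g/G$. Then $m\le g<2m$ and
$$\hat\gamma_i\le\gamma_i\le(1+1/m)\hat\gamma_i.$$

If $p_i>\hat\gamma_i$, message $i$ is requested uncoded. Each other listed index is *marked* if it is in $W$, marked with probability $(\hat\gamma_i-p_i)/(\gamma_i-p_i)$ if it is in $S$, and otherwise left unmarked. It is thus marked with probability $\hat\gamma_i$. Given that it is marked, it is wanted with probability $\theta_i=p_i/\hat\gamma_i$.

Divide these indices into *classes* according to the pair $(g,G)$, the band $e$, and the value $\lfloor mn_i/2^e\rfloor$. Lengths within a class differ by a factor of at most $1+1/m$.

For each class, the user secretly chooses a uniform $g$-subset of $[G]$, whose elements are the *active* labels. Each marked index receives a uniform active label. Each unmarked index receives a uniform inactive label. A *group* is a nonempty set consisting of all indices of one class with one label.

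**Step 3 (Code).** For an active group $J$, the user obtains $R_J$ by applying Lemma 1 to the bits $\mathbf 1\{i\in W\}$, $i\in J$, with parameters $\theta_i$. For an inactive group, the user applies the lemma to freshly drawn independent bits with means $\theta_i$.

The query consists of $T$, the labels, and the numbers $r_J=\min\{R_J,|J|\}$. The server returns the messages requested uncoded. For each group $J$, it pads the messages with zeros to the largest length in $J$ and returns $r_J$ combinations, given by an $r_J\times|J|$ Vandermonde matrix with distinct evaluation points. Such a matrix exists because $q\ge K$.

### C. Download

Let $B_J$ be the largest number of bits in a message of $J$, and let $\mu_J=\sum_{i\in J}\theta_i$. Given the list and the labels, Lemma 1 and the inequality $4\sqrt\mu\le\mu/m+4m$ bound the expected cost of $J$ by
$$B_J\big((1+1/m)\mu_J+6m\big).$$
A message requested uncoded costs $B_i\le B_ip_i/\hat\gamma_i$. The total is therefore at most
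$$(1+1/m)^3\sum_{i\in T}\frac{B_ip_i}{\gamma_i}+6m\sum_JB_J.$$
By (4), the first sum has expectation $\Phi$. It remains to show that $\sum_JB_J\le32m^3\Psi$ always holds.

Choose a longest message from each group as its representative. Order the $w_e$ representatives in band $e$ by nondecreasing scale. A band has at most $m^32^j$ groups of scale $j$. So if the $k$th representative $i$ has scale $j$, then $k<2m^32^j$ and
$$u_i\le\gamma_i<2^{1-j}<4m^3/k.$$

Taking every $(4m^3)$th representative gives a sparse set. Singletons are also sparse. Hence the largest size $\psi_e$ of a sparse subset of band $e$ is at least $w_e/(8m^3)$.

Sparse sets are the independent sets of a transversal matroid: index $i$ may be matched to any positive integer at most $1/u_i$. The greedy theorem [15] states that a maximum-weight basis contains a basis of every upper level set of the weights. Thus
$$\frac\Psi{\log q}=\int_0^\infty\operatorname{rank}\{i:n_i>s\}\,ds\ge\sum_e2^{e-1}\psi_e.$$
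It follows that $\sum_JB_J\le\sum_e2^{e+1}w_e\log q\le32m^3\Psi$, as required.

### D. Recoverability and privacy

Every message in $W\setminus S$ is sent uncoded or belongs to an active group. An active group $J$ lies in $W\cup S$ and contains at most $r_J$ unknown messages. Any $r_J$ columns of its Vandermonde matrix are independent, so the user can solve for these messages.

For privacy, condition on $T$. If $i$ is unlisted or requested uncoded, the rest of the query is independent of its status. Its posterior probability of being wanted is then $p_i$.

Different classes are independent, so consider one class. Given its active set, each index receives any specified label with probability
$$\hat\gamma_i/g=1/G\qquad\text{or}\qquad(1-\hat\gamma_i)/(G-g)=1/G,$$
independently of the other indices. The labels are therefore independent of the active set.

Given the active set and the labels, the demand indicators in active groups are independent with means $\theta_i$. This justifies the use of Lemma 1. The variables $R_J$ are then independent, and their laws do not depend on which groups are active. So the active set is still uniform given the whole query.

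The group of $i$ is thus active with posterior probability $\hat\gamma_i$. If it is inactive, $i$ is not wanted. If it is active, Lemma 1 shows that $i$ is wanted with probability $\theta_i$, even given $R_J$. Hence
$$\mathbb P(i\in\mathbf W\mid\mathbf Q)=\hat\gamma_i\theta_i=p_i.$$

The status of a marked index is determined by its demand indicator. The same argument therefore shows that the posterior law of each status equals its law given $T$. If $\mathbf W$ and $\mathbf S$ are always disjoint, then $T=[K]$, which proves the last assertion of the theorem. ∎

## VI. Proof of Theorem 3

Theorem 1 gives the lower bound. For the upper bound, we use groups of deterministic sizes and occasionally download everything. That exceptional query must itself be private, so we construct it first. Below, $C$ and $C'$ are constants independent of $K$.

**The exceptional query.** Let the *table* $N$ record the number of messages of each type in each status. Round its unconditioned means, keeping impossible statuses at zero. Then move $O(1)$ messages between the status "neither" and the statuses "wanted only" and "known only". This gives a table $N_0$ with $|W|=D$ and $|S|=M$.

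By Stirling's formula, every possible table within $O(1)$ of $N_0$ has unconditioned probability at least $K^{-C}$. In particular, the conditioning event has at least this probability. From now on, probabilities refer to the conditioned prior.

Call a table *typical* if all its entries are within $K^{2/3}$ of their unconditioned means. By Hoeffding's inequality, atypical tables have probability $\exp(-\Omega(K^{1/3}))$. So conditioning changes each status probability by $O(K^{-1/3})$, and it changes $\Phi$ by a factor $1+o(1)$.

Let $Y$ be the vector of demand counts by type, minus its mean. It lies in the space $\mathcal H$ of vectors with coordinate sum zero. We claim that some function $f$ with $0\le f\le1/K$, vanishing on atypical tables, satisfies
$$\mathbb E[f(N)Y]=-\mathbb E[Y\mathbf 1\{N\text{ atypical}\}].\tag{5}$$

With one type, $Y=0$ and we take $f=0$. Otherwise, any unit vector $v\in\mathcal H$ has two coordinates that differ by $\Omega(1)$. Moving one demand in $N_0$ between the corresponding types changes $v\cdot Y$ by $\Omega(1)$. Both tables have probability at least $K^{-C}$, and $\mathbb E[v\cdot Y]=0$. Hence, uniformly in $v$,
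$$\max_f\ v\cdot\mathbb E[f(N)Y]=\frac1K\,\mathbb E[(v\cdot Y)_+\mathbf 1\{N\text{ typical}\}]\ge K^{-C'}.$$
The attainable vectors $\mathbb E[f(N)Y]$ form a compact convex set, which therefore contains the ball of radius $K^{-C'}$ about zero in $\mathcal H$. The right side of (5) lies in this ball for large $K$. This proves the claim.

The user downloads everything if $N$ is atypical, and does so with probability $f(N)$ otherwise. This event has probability $o(1)$, so it adds $o(\Phi)$ to the download. By (5), conditioning on it or on its complement preserves the mean demand count of every type. By symmetry within types, the exceptional query is private.

**The other queries.** Fix an integer $G$ and treat each type separately. Consider a type with $K'$ messages, and let $p,\rho,\gamma,\omega$ be its unconditioned parameters from Section V. Let $p'$ be the conditioned probability that one of its messages is wanted. All choices below are uniform subject to the stated constraints.

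If $\rho=1$, let $T$ contain all $k=K'$ messages. Otherwise put $k=\lceil\rho K'+K^{3/4}\rceil$, and round $p'k$ randomly to an adjacent integer $x$ with mean $p'k$. Form $T$ from $x$ wanted indices, including all missing ones, and $k-x$ unwanted indices, taking known ones first. Typicality makes this possible for large $K$. In both cases,
$$|T\cap W|=pk+o(K),\qquad|T\cap(S\setminus W)|=(\gamma-p)k+o(K).$$

Request $k\bmod G$ random members of $T$ uncoded, and divide the rest into $G$ equal groups. Let $g=\min\{G,\lfloor\gamma G\rfloor+1\}$. Place all remaining members of $T\cap(W\cup S)$ in $g$ randomly chosen groups, together with enough other members of $T$ to fill them. Spread the unknown messages of these $g$ groups as evenly as possible.

These groups contain at most $(p+1/G)k+o(K)$ unknown messages. It therefore suffices to request $\lceil(p+2/G)k/g\rceil$ MDS-coded combinations from every group, or the whole group if that is smaller. Since $g/G\ge\gamma$, the type costs at most
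$$(p+2/G)\rho K'/\gamma+o(K)$$
messages. By (4), letting $K\to\infty$ and then $G\to\infty$ gives $\omega$ per message.

For privacy, call each group, the uncoded set, and the unlisted part of a type a *cell*. Cell sizes are deterministic, and the protocol commutes with permutations within types. The posterior probability that a message is wanted is therefore the expected fraction of wanted messages in its cell, given that the query is not exceptional.

This fraction is $p'$ for the whole type, by (5). It is $p'$ for $T$ by construction, and hence also for the unlisted part. The uncoded set is a uniform subset of $T$, and the groups are exchangeable, so the fraction is $p'$ in every cell. ∎

## VII. Proof of Theorem 4

**Converse.** Fix a caching policy, and let $c_i$ be the expected cached fraction of message $i$. Then $\sum_ic_i\le M$. Theorem 1 allows arbitrary correlations, so we may apply it with every symbol regarded as a message.

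The function $\omega(p,c)$ is the maximum of the two expressions in (1). Both are convex in $c$, so Jensen's inequality shows that the download is at least $B\sum_i\omega(p_i,c_i)$. By the Cauchy–Schwarz inequality,
$$\sum_i\omega(p_i,c_i)\ge\sum_i\frac{p_i(1-c_i)^2}{p_i+c_i}\ge\frac{\big(Z-\sum_ic_i\sqrt{p_i}\big)^2}{D+M}=(1-o(1))\frac{Z^2}M.$$
The last step holds because $\sum_ic_i\sqrt{p_i}$ is at most the sum of the $\lceil M\rceil$ largest terms of $Z$.

The hypothesis on these terms also implies $M=o(K)$. At least $K/2$ messages have $c_i\le2M/K$. Let $V$ consist of $\lfloor K/(4M)\rfloor$ of them.

The proof of (3) applies with $\sum_{j\in S\cap V_i}B_j$ replaced by the number of cached bits of the messages in $V_i$. The cache is independent of the demand, so this number has conditional mean at most $B\sum_{j\in V}c_j\le B/2$. The download is thus also at least $B|V|/2=\Omega(BK/M)$.

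**Achievability.** Fix $0<\epsilon<1$, and cache the messages independently with probabilities
$$c_i=\min\Big\{1,\ (1-\epsilon)\frac{M\sqrt{p_i}}Z+\epsilon\frac MK\Big\}.$$
This policy has size at most $M$. By (1), $\omega(p,c)\le p/c$ and $\omega(p,1)=0$. Also $u_i\ge c_i\ge\epsilon M/K$. Therefore
$$\Phi\le\frac{BZ^2}{(1-\epsilon)M},\qquad\Psi\le\frac{BK}{\epsilon M}.$$

Theorem 2 with $m=1$ and $\epsilon=1/2$ gives download $O(B(Z^2+K)/M)$. If $Z^2/K\to\infty$, let $m\to\infty$ and $\epsilon\to0$ slowly enough that $m^4K/\epsilon=o(Z^2)$. The download is then $(1+o(1))BZ^2/M$. ∎
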